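# Concave Fusion Creates Polynomially Many Subgroups in Heavy-Tailed Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Li and Zheng (2026) identify subgroups in censored data by minimizing an inverse probability weighted robust loss plus a concave fusion penalty, tuned by a modified BIC. Their theory concerns one local minimizer. We show that it cannot be extended to global minimizers, and we determine the size of the failure. We assume fixed dimensions and effects, bounded covariates satisfying a nondegeneracy condition, and errors whose left tail is polynomial with index $\gamma$. We find the order of the number of fitted subgroups along the solution path. The order is exact for one heterogeneous covariate and holds up to a logarithmic factor for several. For every tuning parameter, either one subgroup holds almost the whole sample or there are at least $n^{(\gamma+2)/(2\gamma+2)-o(1)}$ subgroups, and this exponent is sharp. For one heterogeneous covariate, the modified BIC over a geometric grid starting at $1/n$ selects order $n/\log^2n$ subgroups. In a location model with Huber loss and administrative censoring, the constant is $3(1+1/\gamma)$, up to the grid spacing. It depends on the tail index and not on the true number of subgroups.

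## 1 Introduction

The first output of a subgroup analysis is the number of subgroups. A lender or a clinician reads it as the number of distinct types in the population. When survival times are heavy-tailed, this reading is safe only if the method can tell a new type from a few extreme observations.

Ma and Huang (2017) proposed to find subgroups by placing a concave penalty on all pairwise differences of subject-specific coefficients. Zhang, Wang and Zhu (2019) used a robust loss, and Yan, Yin and Zhao (2021) treated censored responses. Xu, Li and Zheng (2026) combined the Huber loss with inverse probability weighting, in order to identify the number of subgroups under both censoring and heavy tails. They define their estimator as the minimizer of a penalized objective at the tuning parameter chosen by a modified BIC. Their Theorem 2 states that the oracle estimator, which knows the true subgroups, is a *local* minimizer.

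In sparse regression, such local results have been extended to global minimizers (Kim and Kwon, 2012; Zhang and Zhang, 2012) and to tuning by BIC (Wang, Li and Leng, 2009). We ask how far the same can be done here.

The closest earlier work is of two kinds. The first concerns convex fusion. Radchenko and Mukherjee (2017) study the population limit of univariate $\ell_1$ fusion, Dunlap and Mourrat (2022) show that sum-of-norms clustering fails to separate nearby balls, and Sun et al. (2019) study breakdown under the Huber loss. The second concerns Bayesian mixtures, where the number of components can be estimated inconsistently (Miller and Harrison, 2014; Cai, Campbell and Broderick, 2021). We know of no earlier rate for the number of subgroups fitted by concave fusion under heavy tails.

We prove four results about global minimizers, under the conditions of Section 3.

1. We determine the order of the number of fitted subgroups, uniformly in the tuning parameter. A logarithmic gap remains when there are several heterogeneous covariates.
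2. We show that the subgroup sizes follow a power law, so the excess is not confined to singletons.
3. We obtain a polynomial lower bound, with a sharp exponent, for every tuning rule that does not put almost all subjects in one subgroup. For the $t_3$ errors used by Xu et al., the exponent is $5/8$.
4. We bound the number selected by the modified BIC from below. We find its order for one heterogeneous covariate, and its constant in a location model.

Section 2 defines the estimator, and Section 3 states the general results. Section 4 treats the location model, and Section 5 discusses the scope. The proofs are in the Supplementary Material.

**Notations.** The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model, the loss and the penalty, but not on $n$ or $\lambda$. We write $u\asymp v$ if $cv\le u\le Cv$, and "w.h.p." for "with probability tending to one".

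## 2 Model and Method

### 2.1 Heterogeneous AFT models

The failure times follow the accelerated failure time (AFT) model
$$Y_i=\log T_i=z_i^\top\alpha_{0i}+x_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,n,$$
with $z_i\in\mathbb R^q$ and $x_i\in\mathbb R^p$. The triples $(z_i,x_i,\alpha_{0i})$ are i.i.d., and $\alpha_{0i}$ takes $K$ distinct values. The integers $K\ge1$, $q\ge1$, $p\ge0$ and all parameters are fixed.

With censoring times $C_i>0$, we observe the covariates, $T_i^*=\min(T_i,C_i)$ and $\Delta_i=I(T_i\le C_i)$. Let $\mathcal U$ be the set of uncensored subjects, and let $n_0=n-|\mathcal U|$.

### 2.2 The estimator

Let $\widehat S$ be the Kaplan–Meier estimator of the survival function of $C_i$, and put $w_i=1/\widehat S(T_i^*)$ for $i\in\mathcal U$. The objective of Xu et al. is
$$Q_n(\alpha,\beta;\lambda)=\sum_{i\in\mathcal U}w_i\,\rho(Y_i-z_i^\top\alpha_i-x_i^\top\beta)+\sum_{1\le i<j\le n}p_\lambda(\|\alpha_i-\alpha_j\|).\tag{2.1}$$

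A *fit* is any global minimizer $(\widehat\alpha,\widehat\beta)$. Fits exist (Appendix A), and our results hold for every choice among them. The fitted subgroups are the classes of subjects with equal $\widehat\alpha_i$. We write

- $\widehat K(\lambda)$ for the number of fitted subgroups;
- $\widehat K_m(\lambda)$ for the number with at least $m$ members;
- $\widehat G_{\max}(\lambda)$ for the size of the largest one;
- $\ell(\lambda)$ for the first sum in (2.1) at the fit.

The tuning parameter is chosen to minimize
$$\mathrm{BIC}(\lambda)=\log\frac{\ell(\lambda)}n+\frac{\log(nq+p)\log n}{n}\,\{q\widehat K(\lambda)+p\}.\tag{2.2}$$

## 3 Theoretical results

**Condition 1.** The penalty is $p_\lambda(t)=\lambda^2p_1(t/\lambda)$. Here $p_1$ is continuous, concave and nondecreasing, with $p_1(0)=0$ and $p_1(t)=b>0$ for $t\ge a$. The loss is convex, and $\rho(t)\asymp\min(t^2,|t|)$.

**Condition 2.** The $C_i$ are i.i.d. and independent of all other variables. For some $\nu>0$, $P(C_i=\nu)>0=P(C_i>\nu)$.

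**Condition 3.** The errors are i.i.d. and independent of the triples $(z_i,x_i,\alpha_{0i})$. Their density $f$ is positive, continuous and bounded. For some $\gamma>0$, $f(t)\asymp|t|^{-1-\gamma}$ as $t\to-\infty$.

**Condition 4.** The covariates are bounded, $E z_iz_i^\top$ is positive definite, and $E\|z_i\|^{-s}<\infty$ for some $s>0$. If $p\ge1$, then for every unit vector $u$, the variable $u^\top x_i$ has a conditional density given $(z_i,\alpha_{0i})$ that is bounded by $C$.

Condition 1 covers the SCAD and MCP penalties, and the Huber, pseudo-Huber and log-cosh losses. The support requirement in Condition 2 is that of Xu et al. It removes the right tail from view, so only the left tail enters Condition 3. Student $t_\gamma$ errors satisfy that condition. Condition 4 allows $z_i\equiv1$, and it allows subgroup membership to depend on the covariates.

Define
$$K_n(\lambda)=n\left\{1+(n\lambda)^{1/(\gamma+1)}+n\lambda^2\right\}^{-\gamma},\qquad \lambda_n^\dagger=n^{1/(2\gamma)-1/2},\qquad \zeta=\frac{\gamma+2}{2\gamma+2}.$$
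Let $L(t)=1$ if $q=1$, and $L(t)=\log t$ if $q\ge2$.

**Theorem 1.** *Assume Conditions 1–4.*

*(a) If $\bar\lambda_n=o(\lambda_n^\dagger)$, then w.h.p., simultaneously for all $0<\lambda\le\bar\lambda_n$,*
$$c\,\frac{K_n(\lambda)}{L(K_n(\lambda))}\le\widehat K(\lambda)\le CK_n(\lambda),\qquad n-\widehat G_{\max}(\lambda)\asymp n(1+n\lambda^2)^{-\gamma}.$$

*(b) If $\bar\lambda_n/\lambda_n^\dagger\to\infty$, then w.h.p. $\widehat K(\lambda)=1$ for all $\lambda\ge\bar\lambda_n$.*

For $q=1$, the path therefore has four phases. The true $K$ does not affect any of the exponents.

| Range of $\lambda$ | Order of $\widehat K(\lambda)$ |
|---|---|
| $\lambda\le n^{-1}$ | $n$ |
| $n^{-1}\le\lambda\le n^{-\gamma/(2\gamma+1)}$ | $n(n\lambda)^{-\gamma/(\gamma+1)}$ |
| $n^{-\gamma/(2\gamma+1)}\le\lambda\ll\lambda_n^\dagger$ | $n(n\lambda^2)^{-\gamma}$ |
| $\lambda\gg\lambda_n^\dagger$ | $1$ |

The tuning condition in Theorem 2 of Xu et al. forces $n\lambda^2\to\infty$. In that range, a fit puts $n-o(n)$ subjects in one subgroup.

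The next theorem describes the subgroup sizes. Its bounds match for every $q$.

**Theorem 2.** *Assume Conditions 1–4. There is a constant $M_0$ such that w.h.p.*
$$\widehat K_m(\lambda)\asymp(n/m)^{\zeta}\,(n\lambda^2)^{\zeta-1}$$
*simultaneously for all $\lambda>0$ and $m\ge L(n)$ with $(n\lambda/\sqrt m)^{1/(\gamma+1)}\ge M_0(1+n\lambda^2)$.*

At $\lambda=n^{-1/2}$, for instance, there are order $(n/m)^\zeta$ subgroups of size at least $m$ whenever $L(n)\le m\le cn$. Discarding all subgroups below a size threshold of order $o(n)$ still leaves a diverging number.

The two theorems give a lower bound for arbitrary tuning rules.

**Corollary 1.** *Assume Conditions 1–4.*

*(a) For each $\epsilon>0$ there is $c_\epsilon>0$ such that w.h.p., for all $\lambda>0$,*
$$\widehat G_{\max}(\lambda)\le(1-\epsilon)n\quad\Longrightarrow\quad\widehat K(\lambda)\ge c_\epsilon\{n/L(n)\}^{\zeta}.$$

*(b) The exponent is sharp. At $\lambda=n^{-1/2}$, w.h.p. $\widehat G_{\max}\le(1-c)n$ and $\widehat K\le Cn^\zeta$.*

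*(c) If a data-dependent $\widehat\lambda$ satisfies $\widehat K(\widehat\lambda)=O_P(1)$, then $n-\widehat G_{\max}(\widehat\lambda)=O_P(1)$.*

Note that $\zeta>1/2$ for every $\gamma$. By part (c), a tuning rule can estimate $K\ge2$ consistently only if $K-1$ of its subgroups have sizes bounded in probability.

**Remark 1.** Suppose that $\rho$ is the Huber loss with threshold $\tau$, and that $bn\lambda^2\le\tau^2/2$. By Lemma 1(a) below, every fitted residual is at most $\tau$ in absolute value. Since $\rho(t)\le t^2/2$, every fit is then also a fit for the least squares loss. In this range the Huber loss has no effect, however heavy the tails are.

We now turn to (2.2). Since $\ell(\lambda)\to0$ as $\lambda\to0$, the search needs a lower limit $\underline\lambda_n$. Fix $h>0$. Let $\widehat\lambda$ minimize BIC over a finite grid $\{\underline\lambda_ne^{jh}:0\le j\le J_n\}$ whose largest point is at least $n^{-1/2}$. Constants may now depend on $h$.

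**Theorem 3.** *Assume Conditions 1–4 and $1/n\le\underline\lambda_n=o(\lambda_n^\dagger)$. Put*
$$K_n^*=\min\{n/\log^2n,\ K_n(\underline\lambda_n)\}.$$
*Then w.h.p. $\widehat K(\widehat\lambda)\ge cK_n^*/L(K_n^*)$, which tends to infinity. If $q=1$, then w.h.p. $\widehat K(\widehat\lambda)\asymp K_n^*$.*

Raising the lower limit therefore does not repair the criterion. The selected number diverges if $\underline\lambda_n\ll\lambda_n^\dagger$, and by Theorem 1(b) it equals one if $\underline\lambda_n\gg\lambda_n^\dagger$.

## 4 An example with an exact constant

For subject-specific intercepts, we can identify the limit of the selected number.

**Theorem 4.** *Assume Conditions 1 and 3 with the Huber loss. Let $q=1$, $p=0$, $z_i\equiv1$ and $C_i\equiv\nu$, and suppose that $|t|^{1+\gamma}f(t)\to A>0$ as $t\to-\infty$. Use the grid above with $\underline\lambda_n=1/n$. Then w.h.p.*
$$e^{-h}\le\frac{\widehat K(\widehat\lambda)}{3(1+1/\gamma)\,n/\log^2n}\le e^{h}.$$

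With $t_3$ errors and a fine grid, the procedure reports about $4n/\log^2n$ subgroups. With Cauchy errors it reports about $6n/\log^2n$. These values do not depend on $K$, the subgroup effects, the follow-up time, the Huber threshold or the shape of the penalty.

The factor 3 comes from the weighting. Censored subjects have no loss, so they all fuse into one subgroup. That subgroup captures the uncensored responses within distance of order $\sqrt n\lambda$, and their loss, which is proportional to $\lambda^3$, dominates $\ell(\lambda)$. The factor $1+1/\gamma$ comes from the tail, where almost all fitted subgroups lie.

## 5 Discussions

A fitted subgroup of size $m$ can hold only subjects whose loss is $O(m\lambda^2)$. If $\lambda$ is small enough to keep a fixed fraction of the sample out of the largest subgroup, the large subgroups are too narrow to cover a polynomial tail. The tail then splits into many small subgroups. Bounding the score of the loss does not prevent this.

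Our results concern global minimizers. They do not contradict the existence of a good local minimizer. Nor do they describe the output of the ADMM algorithm, on which the simulations of Xu et al. are based. They show that, under our conditions, a guarantee of subgroup recovery for that algorithm cannot rest on its finding the minimum of (2.1).

Three limitations remain. For $q\ge2$, Theorem 1 has a logarithmic gap and Theorem 3 is only a lower bound. Condition 4 excludes unbounded covariates, discrete $x_i$, and an atom of $z_i$ at zero. Finally, we do not treat dimensions or effects that change with $n$.

# Supplementary Material

Appendix A contains three lemmas, and Appendices B–D prove the results. We often compare a fit with the point obtained by moving a set of subjects to one common value. This is the expansion move of Boykov, Veksler and Zabih (2001). Appendix D uses the stabilization method of Penrose and Yukich (2003).

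## Appendix A: Three lemmas

We first check that fits exist. Take a minimizing sequence along which the uncensored residuals converge and each $\alpha_i-\alpha_j$ either converges or diverges in norm. The fitted values and the convergent differences form a linear image of $(\alpha,\beta)$, so their limits are attained at some point. At that point the other pairs have penalty at most $b\lambda^2$, which is their limiting penalty. The point is therefore a minimizer.

Write $\kappa=n\lambda^2$. A *slab* with parameters $(\theta,\beta)$ and half-width $H$ is a set $\{(z,x,y):|y-z^\top\theta-x^\top\beta|\le H\}$.

For a fit, let $e_i$ be the residual of $i\in\mathcal U$, and let $n_i$ be the size of the subgroup of subject $i$. Put
$$p_{ij}=p_\lambda(\|\widehat\alpha_i-\widehat\alpha_j\|),\qquad P_i=\sum_jp_{ij},\qquad m_i=n-\frac{P_i}{b\lambda^2},\qquad\mathcal N_i=\{j:\|\widehat\alpha_j-\widehat\alpha_i\|\le a\lambda\}.$$
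Then $n_i\le m_i\le|\mathcal N_i|$. We call $b\lambda^2-p_{ij}\ge0$ the *attraction* of a pair. A fit maximizes total attraction minus loss. A subgroup is *isolated* if it equals $\mathcal N_i$ for its members $i$.

**Lemma 1.** *Assume Condition 1, $1\le w_i\le C$ and $0<\|z_i\|\le C$. Every fit has the following properties.*

*(a) $w_i\rho(e_i)\le b\lambda^2(m_i-1)$ for $i\in\mathcal U$.*

*(b) $m_j\le Cm_i$ for $j\in\mathcal N_i$. Either the subgroup of $i$ is isolated, or $|\mathcal N_i|\le C$. In particular, $m_i\le Cn_i$.*

*(c) For $m\ge1$, any slab with parameters $(\theta,\widehat\beta)$ and half-width $\lambda\sqrt m$ contains at most $Cm$ uncensored subjects with $n_i\le m$.*

*(d) All censored subjects belong to one subgroup, denoted by $G_0$.*

**Proof.** (a) Move $\widehat\alpha_i$ to a value with zero residual. The penalty involving $i$ becomes at most $b\lambda^2(n-1)$. Hence $w_i\rho(e_i)+P_i\le b\lambda^2(n-1)$.

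(b) By convexity and Condition 1, the slopes of $\rho$ at $t$ are $O(\min(|t|,1))$. Therefore
$$\rho(e+u)-\rho(e)\le C\{\rho(e)^{1/2}|u|+u^2\}.$$
By (a), moving subject $i$ a distance at most $D\le2a\lambda$ raises its loss by at most $C\lambda\sqrt{m_i}\,D$. Moving it to $\widehat\alpha_j$ changes the penalty by $P_j-p_{ij}-P_i$. Optimality gives
$$P_i-P_j+p_{ij}\le C\lambda\sqrt{m_i}\,D\qquad\text{if }\|\widehat\alpha_i-\widehat\alpha_j\|\le D\le2a\lambda.\tag{A.1}$$
For $j\in\mathcal N_i$, this yields $m_j\le m_i+C\sqrt{m_i}\le Cm_i$.

Suppose that the fitted values in $\mathcal N_i$ have diameter $D>0$. By the pigeonhole principle, there is $J\subset\mathcal N_i$ with $|J|\ge c|\mathcal N_i|$ whose fitted values have diameter at most $D/4$. One endpoint $\widehat\alpha_k$ of a diameter of the full set is at distance at least $D/4$ from all of them. Moving all of $J$ to $\widehat\alpha_k$ changes the penalty by
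$$\sum_{j\in J}(P_k-P_j)-|J|\sum_{l\in J}p_{kl}+\frac12\sum_{j,l\in J}p_{jl}.$$

The first sum is at most $C|J|\lambda\sqrt{m_i}\,D$ by (A.1), and the increase in loss obeys the same bound. The last two terms total at most $-\frac12|J|^2p_\lambda(D/4)$. By concavity, $p_\lambda(D/4)\ge b\lambda D/(4a)$. Optimality now gives $|J|\le C\sqrt{m_i}\le C|\mathcal N_i|^{1/2}$, so $|\mathcal N_i|\le C$.

(c) Move the set $J$ of these subjects to $\theta$. The loss rises by at most $C\lambda^2m|J|$. Before the move, the pairs meeting $J$ have total attraction at most $b\lambda^2\sum_{i\in J}m_i\le C\lambda^2m|J|$. Afterwards they have at least $b\lambda^2|J|(|J|-1)/2$. Hence $|J|\le Cm$.

(d) If $i$ and $j$ are censored, (A.1) holds at any distance with right side zero, and also with $i$ and $j$ exchanged. Adding the two inequalities gives $p_{ij}=0$. ∎

We use two standard Vapnik–Chervonenkis inequalities. If a class of sets picks out at most $s_N$ subsets of any $N$ points, the empirical measure $P_N$ of $N$ i.i.d. points satisfies
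$$P\{\sup_E|P_N(E)-P(E)|>1/4\}\le8s_Ne^{-N/512}\tag{A.2}$$
(Devroye, Györfi and Lugosi, 1996, Theorem 12.5). For a fixed class of finite VC dimension, w.h.p.
$$n|P_n(E)-P(E)|\le C\{\sqrt{nP(E)\log n}+\log n\}\quad\text{for all }E\tag{A.3}$$
(a consequence of Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

Put $\delta=\min(\gamma,1)/2$, $\sigma=s/\gamma$ and $V_i=(1+|Y_i|)\|z_i\|^{-\sigma}$. Note that $V_i\ge c|Y_i|$.

**Lemma 2.** *Assume Conditions 2–4, and let $\omega_n\to\infty$ with $\omega_n\le\log n$. The following hold w.h.p.*

*(a) We have $1\le w_i\le C$, $n_0\ge cn$, $|\mathcal U|\ge cn$ and $\sum_{i\in\mathcal U}|Y_i|^\delta\le Cn$. With $U_i=(z_i^\top,x_i^\top)^\top$, the smallest eigenvalue of $\sum_{i\in\mathcal U}U_iU_i^\top$ is at least $cn$.*

*(b) Every slab with parameters $(\theta,\beta)$ and half-width $H$ contains at most $CnH/(1+\|\beta\|)+C\log n$ uncensored subjects. For some fixed $\theta_*$ and all $H\in[n^{-2/3},1]$, the slab with parameters $(\theta_*,0)$ contains at least $cnH$.*

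*(c) For all $t>0$, $\#\{i\in\mathcal U:V_i>t\}\le Cnt^{-\gamma}+\omega_n$.*

*(d) Let $H\ge1$ and $N=nH^{-\gamma}\ge\omega_n$. Any union of at most $cN/L(N)$ slabs, with a common $\beta$ and with half-widths summing to at most $H$, misses at least $cN$ uncensored subjects. This holds simultaneously for all such $H$.*

**Proof.** (a) For $t<\nu$, the product formula gives $\widehat S(t)\ge n^{-1}\#\{j:T_j^*=\nu\}$, which has a positive limit. The rest follows from the law of large numbers. For the matrix, note that $EU_iU_i^\top$ is positive definite and $P(\Delta_i=1\mid U_i)>0$.

(b) Integrating over $\varepsilon_i$ bounds the probability of the slab by $CH$. If $p\ge1$, integrating over $x_i$ bounds it by $CH/\|\beta-\beta_0\|$. For the second claim, choose $\theta_*$ with $P(z_i^\top\theta_*\le\log\nu-1)>0$. Since $f$ is bounded below on compact sets, a subject is uncensored and in that slab with probability at least $cH$. Now apply (A.3).

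(c) Conditioning on $z_i$ gives $P(\Delta_i=1,V_i>t)\le Ct^{-\gamma}E\|z_i\|^{-s}$. Apply the Chernoff bound at all dyadic $t\ge1$ with $nt^{-\gamma}\ge\sqrt{\omega_n}$. The failure probabilities are at most $\exp(-cnt^{-\gamma})$ and sum to $o(1)$. Monotonicity handles the other $t\ge1$, and the claim is trivial for $t<1$.

(d) Choose $c_z>0$ with $P(\|z_i\|\ge c_z)>0$. For a large constant $M$ and a dyadic $t\in[MH,2MH]$, put
$$I_t=\{i\in\mathcal U:\ \|z_i\|\ge c_z,\ -2t\le Y_i\le-t\}.$$
With probability at least $1-Ce^{-cN}$, its size $N'$ satisfies $N'\asymp N$. Given $I_t$, its members are i.i.d., and the conditional density of $Y_i$ given the covariates is at most $C/t$.

Let $q\ge2$. For large $M$, a union of $k$ slabs as in the statement has conditional probability at most $1/4$. Such unions pick out at most $(N')^{Ck}$ subsets.

Let $q=1$. On $\{|z|\ge c_z\}$, the union is contained in a set $\{(y-x^\top\beta)/z\in E\}$, where $E$ is a union of $k$ intervals of total length at most $2H/c_z$. For large $M$, this set again has conditional probability at most $1/4$. As $\beta$ varies, the numbers $(Y_i-x_i^\top\beta)/z_i$, $i\in I_t$, take at most $C(N')^{2p}$ weak orderings. For $2k\le N'$, these sets therefore pick out at most $C(N')^{2p}\{e(N'+1)/(2k)\}^{2k}$ subsets.

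In both cases, take $k\le cN/L(N)$ with $c$ small. By (A.2), with probability at least $1-Ce^{-cN}$ no such union contains more than half of $I_t$. A union bound over dyadic $t$ finishes the proof. ∎

From now on we work on the event of Lemma 2, with $n$ large.

**Lemma 3.** *There is a constant $\kappa_0\ge1$ such that the following hold for every fit.*

*(a) $Q_n(\widehat\alpha,\widehat\beta;\lambda)\le Cn\kappa^{1-\delta}$.*

*(b) If $\kappa\ge\kappa_0$, then $\|\widehat\beta\|\le C\kappa$, $\ell(\lambda)\ge cn$, and every subject outside $G_0$ has $|Y_i|\ge c\kappa$.*

*(c) If $\lambda\ge1/n$ and $\kappa\le\kappa_0$, then $\|\widehat\beta\|\le C$, $\ell(\lambda)\asymp n\kappa^{3/2}$, and $|G_0\cap\mathcal U|\le Cn\sqrt\kappa$.*

**Proof.** (a) Take $\beta=0$, fit exactly the uncensored subjects with $|Y_i|>\kappa$, and set $\alpha_i=0$ for all others. The objective is at most $C\sum_{\mathcal U}\min(|Y_i|,\kappa)\le Cn\kappa^{1-\delta}$.

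(b) By (a), some $i$ has $P_i\le C\kappa^{1-\delta}$, so $m_i\ge n(1-C\kappa^{-\delta})$. For large $\kappa_0$, Lemma 1(b) shows that its subgroup $G$ is isolated, with $|G|=m_i\ge3n/4$. Let $\theta$ be the fitted value of $G$.

Discard from $\mathcal U$ the subjects outside $G$ and those for which $\rho(e_j)$ or $|Y_j|$ exceeds $\kappa^{1-\delta/2}$. By Markov's inequality, the discarded fraction is arbitrarily small when $\kappa_0$ is large. The covariates are bounded, so the eigenvalue bound of Lemma 2(a) survives with a smaller constant. The remaining subjects satisfy $|z_j^\top\theta+x_j^\top\widehat\beta|\le C\kappa^{1-\delta/2}$. Hence
$$\|\theta\|+\|\widehat\beta\|\le C\kappa^{1-\delta/2}.$$

A subject $j\notin G$ has $P_j\ge3b\kappa/4$, and moving it to $\theta$ would reduce this to at most $b\kappa/4$. Its loss at $\theta$ must therefore be at least $b\kappa/2$. So it is uncensored, and $|Y_j|\ge c\kappa$ for large $\kappa_0$. In particular $G=G_0$.

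Finally, $G$ has at least $cn$ uncensored members. By Lemma 2(b), at least half of them have residuals bounded away from zero. Thus $\ell(\lambda)\ge cn$.

(c) Define the *gain* $\Gamma$ of a parameter value as total attraction, minus $b\lambda^2\binom{n_0}2$, minus loss. Fits maximize the gain.

Take $\beta=0$. Place at $\theta_*$ the censored subjects and the uncensored ones with $|Y_i-z_i^\top\theta_*|\le c\sqrt\kappa$, and fit all others exactly. For small $c$, each uncensored subject at $\theta_*$ contributes at least $b\lambda^2n_0/2$. By Lemma 2(b), the fit has $\Gamma\ge cn\kappa^{3/2}$.

Let $B=\max_i|\mathcal N_i\cap\mathcal U|$. Then $\Gamma+\ell(\lambda)\le b\kappa B$. By Lemma 1(a), all residuals are $O(\sqrt\kappa)$. So $\mathcal N_i\cap\mathcal U$ lies in a slab with parameters $(\widehat\alpha_i,\widehat\beta)$ and half-width $C\sqrt\kappa$. Consequently
$$cn\sqrt\kappa\le B\le\frac{Cn\sqrt\kappa}{1+\|\widehat\beta\|}+C\log n.$$
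Since $n\sqrt\kappa\ge\sqrt n$, we obtain $\|\widehat\beta\|\le C$, $B\asymp n\sqrt\kappa$ and $\ell(\lambda)\le Cn\kappa^{3/2}$.

For an index $i$ attaining $B$, Lemma 2(b) shows that at least half of $\mathcal N_i\cap\mathcal U$ lies outside the slab with the same parameters and half-width $c\sqrt\kappa$. These subjects have $|e_j|\ge c\sqrt\kappa-C\lambda$, and $\lambda=\sqrt{\kappa/n}$. Hence $\ell(\lambda)\ge cn\kappa^{3/2}$. ∎

## Appendix B: Proofs of Theorems 1 and 2 and Corollary 1

Let $\mathcal O$ be the set of subjects outside $G_0$. They are all uncensored. Lemmas 2(c) and 3(b) give, for every $\lambda>0$,
$$n-\widehat G_{\max}\le|\mathcal O|\le Cn(1+\kappa)^{-\gamma}+\omega_n.\tag{B.1}$$
We first derive bounds common to both theorems. In Steps 1 and 2, let $\lambda\ge1/n$.

**Step 1: few subjects lie in small subgroups.** We claim that, for $m\ge1$ and $t>0$,
$$\#\{i\in\mathcal O:n_i\le m,\ V_i\le t\}\le Ct\sqrt m/\lambda.\tag{B.2}$$
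We may assume $m\le n$. In both regimes of Lemma 3,
$$1+\kappa+\|\widehat\beta\|\le C(1+|Y_i|)\qquad(i\in\mathcal O).\tag{B.3}$$

Classify the subjects in (B.2) by the index $l$ of a largest coordinate $|z_{il}|$, and by the integer $j\ge-C$ with $2^{-j-1}<|z_{il}|\le2^{-j}$. Within a class, $1+|Y_i|\le Ct2^{-j\sigma}$. By (B.3), the ratios $(Y_i-x_i^\top\widehat\beta)/z_{il}$ lie in an interval of length $Ct2^{-j\sigma}2^j$.

Cut this interval into pieces of length $2^j\lambda\sqrt m$. The subjects of one piece lie in a slab of half-width $\lambda\sqrt m$, with $\theta$ on the $l$th coordinate axis. By Lemma 1(c), each piece has at most $Cm$ subjects.

If the class is nonempty, (B.3) also gives $\lambda\sqrt m\le\sqrt\kappa\le Ct2^{-j\sigma}$. So there are at most $Ct2^{-j\sigma}/(\lambda\sqrt m)$ pieces. Summing over $j$ and $l$ proves (B.2).

Now put
$$t_m=(n\lambda/\sqrt m)^{1/(\gamma+1)},\qquad S_m=nt_m^{-\gamma}=t_m\sqrt m/\lambda.$$
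Combining (B.2) at $t=t_m$ with Lemma 2(c) gives
$$\#\{i\in\mathcal O:n_i\le m\}\le CS_m+\omega_n.\tag{B.4}$$

**Step 2: the subgroups have small total width.** Let $\mathcal F_m$ consist of $G_0$ and all subgroups of size at least $m$. Apply (B.4) to the size ranges $[2^jm,2^{j+1}m)$, $j\ge0$. Since $S_m$ is proportional to $m^{1-\zeta}$ and $1-\zeta<1/2$, the resulting series are geometric. We get
$$|\mathcal F_m|\le1+\frac{C(S_m+\omega_n)}m,\qquad\sum_{G\in\mathcal F_m}|G|^{1/2}\le C\Big(\sqrt n+\frac{t_m}\lambda\Big).\tag{B.5}$$

By Lemma 1(a,b), the uncensored members of a subgroup $G$ lie in a slab with $\beta=\widehat\beta$ and half-width $H_G=C(\lambda|G|^{1/2}+\lambda^2|G|)$. Hence
$$\sum_{G\in\mathcal F_m}H_G\le C(1+t_m+\kappa).\tag{B.6}$$

**Proof of Theorem 1.** (a) We have $K_n(\bar\lambda_n)\to\infty$. Choose $\omega_n=o(K_n(\bar\lambda_n))$.

For the upper bound on $\widehat K$, take the best of three bounds. The first is $\widehat K\le n$. The second is $\widehat K\le1+|\mathcal O|$ with (B.1). The third, for $\lambda\ge1/n$, is (B.5) with $m=1$. Together they give
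$$\widehat K\le Cn(1+t_1+\kappa)^{-\gamma}+C\omega_n\le CK_n(\lambda).$$

For the lower bound, the slabs of the $\widehat K$ subgroups cover $\mathcal U$. By (B.6), their half-widths sum to at most $C(1+t_1+\kappa)$. This also holds for $\lambda<1/n$, because $\sum_G|G|^{1/2}\le n$. Lemma 2(d) now forces $\widehat K\ge cK_n(\lambda)/L(K_n(\lambda))$.

Finally, $\mathcal N_i\cap\mathcal U$ lies in one slab of half-width $C(1+\kappa)$. Lemma 2(d) gives
$$n-|\mathcal N_i|\ge cn(1+\kappa)^{-\gamma}\quad\text{for all }i.\tag{B.7}$$
Together with (B.1), this proves the claim about $\widehat G_{\max}$.

(b) We have $\max_{\mathcal U}|Y_i|=O_P(n^{1/\gamma})=o_P(n\bar\lambda_n^2)$. By Lemma 3(b), w.h.p. $\mathcal O$ is empty for all $\lambda\ge\bar\lambda_n$. ∎

**Proof of Theorem 2.** The claimed order equals $S_m/m$. If $t_m\ge1+\kappa$, then $\lambda\ge1/n$, $S_m\ge\sqrt n$, and $S_m/m=t_m^{\gamma+2}/\kappa\ge1$. So (B.5) gives the upper bound.

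For the lower bound, let $m'=Mm$ for a large constant $M$, and take $M_0=M^{1/(2\gamma+2)}$. Then $t_{m'}\ge1+\kappa$. By (B.5) and (B.6), the family $\mathcal F_{m'}$ has at most $CS_{m'}/(Mm)$ slabs, with half-widths summing to at most $Ct_{m'}$.

Since $m\ge L(n)$, Lemma 2(d) applies when $M$ is large. It shows that at least $cS_{m'}=cM^{1-\zeta}S_m$ subjects of $\mathcal O$ lie in subgroups of size less than $Mm$. Here $c$ does not depend on $M$. By (B.4), at most $CS_m$ of these subjects lie in subgroups of size less than $m$.

For large $M$, at least $S_m$ subjects therefore lie in subgroups with size in $[m,Mm)$. Hence $\widehat K_m\ge S_m/(Mm)$. ∎

**Proof of Corollary 1.** (a) By (B.1), the hypothesis implies $\kappa\le C_\epsilon$. For $q=1$, apply Theorem 1. For $q\ge2$, apply Theorem 2 with $m=\log n$ when $\lambda\ge n^{-3/4}$. When $\lambda<n^{-3/4}$, Theorem 1 gives a bound that is larger by a power of $n$.

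(b) This is Theorem 1 at $\lambda=n^{-1/2}$.

(c) Take any $\omega_n$ as in Lemma 2, and define $\bar\lambda_n$ by $n(n\bar\lambda_n^2)^{-\gamma}=\omega_n$. By Theorem 1, $\widehat\lambda>\bar\lambda_n$ w.h.p. Then (B.1) gives $n-\widehat G_{\max}(\widehat\lambda)\le C\omega_n$ w.h.p. Since $\omega_n$ may diverge arbitrarily slowly, the claim follows. ∎

## Appendix C: Proof of Theorem 3

Put $\lambda_n^\circ=n^{-1}(\log n)^{2+2/\gamma}$, so that $K_n(\lambda_n^\circ)\asymp n/\log^2n$. Let $\lambda_1$ be the smallest grid point that is at least $\lambda_n^\circ$, and let $\kappa_1=n\lambda_1^2$. Then $K_n(\lambda_1)\asymp K_n^*$. Choose $\omega_n=o(K_n^*)$.

By Theorem 1, the second term of $\mathrm{BIC}(\lambda_1)$ is at most
$$D_n=CK_n(\lambda_1)\,n^{-1}\log^2n\le C.$$
We show that $\widehat\lambda\le C\lambda_1$, in two cases.

**Case 1: $\kappa_1\le M^{-2}$.** For $\lambda\ge M\lambda_1$, Lemma 3(b,c) gives $\ell(\lambda)/\ell(\lambda_1)\ge cM^3$. Fix the constant $M$ so large that $\log(cM^3)>D_n$. No such $\lambda$ is then selected.

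**Case 2: $\kappa_1>M^{-2}$.** By (B.7), the fit at $\lambda_1$ has total penalty
$$\tfrac12\sum_iP_i\ge cn\kappa_1^{1-\gamma}.$$
Let $\lambda\ge M'\lambda_1$. By (B.1), the penalty of the fit at $\lambda$, evaluated with tuning parameter $\lambda_1$, is at most
$$b\kappa_1\{Cn(M'^2\kappa_1)^{-\gamma}+\omega_n\}.$$
For a large constant $M'$, this is at most half of the preceding lower bound. Optimality of the fit at $\lambda_1$ therefore gives
$$\ell(\lambda)-\ell(\lambda_1)\ge cn\kappa_1^{1-\gamma}.$$
By Lemma 3(a), $\log\{\ell(\lambda)/\ell(\lambda_1)\}\ge c\kappa_1^{\delta-\gamma}$.

Let $R=1+(n\lambda_1)^{1/(\gamma+1)}+\kappa_1$, which is at least $cn^{1/(2\gamma+2)}$. Then
$$D_n=CR^{-\gamma}\log^2n\le C\kappa_1^{\delta-\gamma}R^{-\delta}\log^2n=o(\kappa_1^{\delta-\gamma}).$$
Again no such $\lambda$ is selected.

Thus $\widehat\lambda\le C\lambda_1$, and Theorem 1 gives the lower bound.

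Let $q=1$. Grid points below $\lambda_1$ exist only when $\lambda_1\asymp\lambda_n^\circ$. For such a point $\lambda=u\lambda_1$, Theorem 1 and Lemma 3(c) give
$$\mathrm{BIC}(\lambda)-\mathrm{BIC}(\lambda_1)\ge3\log u+cu^{-\gamma/(\gamma+1)}-C.$$
This is positive for small $u$. Hence $\widehat\lambda\asymp\lambda_1$, and $\widehat K(\widehat\lambda)\asymp K_n^*$. ∎

## Appendix D: Proof of Theorem 4

Here $w_i=1$ on $\mathcal U$. By Appendix C, w.h.p. $\widehat\lambda\asymp\lambda_n^\circ$, so only a bounded number of grid points matter. Fix a deterministic sequence $\lambda\asymp\lambda_n^\circ$, and put $r=(n\lambda)^{1/(\gamma+1)}$. We prove that
$$\ell(\lambda)=\{c_1+o_P(1)\}\,n\kappa^{3/2},\qquad\widehat K(\lambda)=\{c_2+o_P(1)\}\,nr^{-\gamma},\tag{D.1}$$
with positive constants $c_1,c_2$ that do not depend on the sequence.

**Step 1: the loss.** By Lemmas 1 and 2(b), a subgroup other than $G_0$ has size $m\le Cn\lambda\sqrt m+C\log n$. Thus $m\le(\log n)^C$. The loss and attraction involving $\mathcal O$ are therefore $O(\kappa\log^Cn)=o(n\kappa^{3/2})$.

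By Lemma 3(c), $B=|G_0\cap\mathcal U|\le Cn\sqrt\kappa$. The attraction among these $B$ subjects is $O(n\kappa^2)=o(n\kappa^{3/2})$. With $d=b\lambda^2n_0$, the gain of the fit is
$$\Gamma=dB-\ell(\lambda)+o(n\kappa^{3/2}).\tag{D.2}$$

Let $f^*$ be the maximum of the density of $Y_i$ on $(-\infty,\log\nu]$, and write $B=2nf^*H$. By (A.3), every interval of half-length $v\le C\sqrt\kappa$ contains at most $2nf^*v+o(n\sqrt\kappa)$ uncensored responses. Hence
$$\ell(\lambda)\ge\int_0^Hv\,(B-2nf^*v)\,dv-o(n\kappa^{3/2})=\tfrac13nf^*H^3-o(n\kappa^{3/2}).$$
So $\Gamma\le nf^*(2dH-H^3/3)+o(n\kappa^{3/2})$. The expression in parentheses has its unique maximum over $H\ge0$ at $H=\sqrt{2d}$.

This maximum is attained asymptotically. Take an interval of half-length $\sqrt{2d}$ whose right endpoint attains $f^*$. Place the censored subjects and the responses in this interval at its center, fit all others exactly, and apply (A.3).

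It follows that $H/\sqrt{2d}\to1$, and (D.2) gives $\ell(\lambda)=\{1+o_P(1)\}nf^*(2d)^{3/2}/3$. Since $d/\kappa\to bP(\Delta_i=0)$ in probability, the first part of (D.1) holds.

**Step 2: localization.** For a finite set $X=\{y_i\}\subset\mathbb R$, let $\mathsf P(X)$ be the problem of minimizing
$$\frac12\sum_i(y_i-\alpha_i)^2+\sum_{i<j}p_1(|\alpha_i-\alpha_j|).$$
Its minimum value, less $\|y\|^2/2$, is concave in $y$, and the negative of any solution is a supergradient. The solution is therefore unique for almost every $y$.

By Remark 1, the fit minimizes the least squares objective. By Lemma 1(b), $G_0$ is isolated. So the fit restricted to $\mathcal O$ and divided by $\lambda$ solves $\mathsf P(\{Y_i/\lambda:i\in\mathcal O\})$.

The proofs of Lemma 1(a,b) apply to $\mathsf P(X)$, with $\lambda=1$. They give a constant $M_1$ such that $|y_j-\widehat\alpha_i|\le M_1\sqrt{m_i}$ for all $j\in\mathcal N_i$. Call $u\in\mathbb R$ a *cut* of $X$ if, for every real $k\ge1$, fewer than $k^2$ points of $X$ lie within distance $(2M_1+a)k$ of $u$.

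The segment joining $y_i$ to $\widehat\alpha_i$ cannot come within distance $a$ of a cut, since $k=\sqrt{m_i}$ would then violate the definition. Points on opposite sides of a cut thus have no attraction. It follows that the solution between two cuts solves the problem for those points alone. Also, a cut of $X$ is a cut of every subset of $X$.

Let $X_n=\{Y_i/\lambda:i\in\mathcal U\}$, and let $R$ be a positive integer. Let $\xi_R(y,X)$ be the reciprocal size of the subgroup of $y$ in the solution of $\mathsf P(X\cap[y-R,y+R])$. By uniqueness, almost surely,
$$1/n_i=\xi_R(Y_i/\lambda,X_n)\tag{D.3}$$
whenever $X_n$ has a cut within distance $R$ on each side of $Y_i/\lambda$, and no point belonging to $G_0$ lies within that distance. The responses in $G_0$ lie in an interval of length $O(\sqrt\kappa)$. So the last requirement fails for only $O(n\sqrt\kappa)=o(nr^{-\gamma})$ subjects.

**Step 3: the number of subgroups.** We have $\widehat K=1+\sum_{i\in\mathcal O}1/n_i$. Fix $\epsilon>0$. Summing (B.2) over dyadic subgroup sizes shows that the subjects with $Y_i\ge-\epsilon r$ contribute at most $C\epsilon r/\lambda=C\epsilon nr^{-\gamma}$.

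Condition on $Y_i=-vr$ with $v>\epsilon$. On bounded windows, the other points of $X_n-Y_i/\lambda$ converge in total variation to a Poisson process $\Pi_v$ of intensity $Av^{-1-\gamma}$. For two subjects with different values of $v$, the limits are independent. Since $0\le\xi_R\le1$ and $nr^{-\gamma}\to\infty$, dominated convergence of the first two moments gives
$$\frac1{nr^{-\gamma}}\sum_{Y_i<-\epsilon r}\xi_R(Y_i/\lambda,X_n)\ \xrightarrow{P}\ \int_\epsilon^\infty Av^{-1-\gamma}\,E\,\xi_R(0,\Pi_v\cup\{0\})\,dv.\tag{D.4}$$

A given location is a cut of $\Pi_v$ with positive probability. Indeed, for large $k_0$ the inequalities for $k>k_0$ hold with probability at least $1/2$. Conditioning on the window for $k=k_0$ being empty can only increase this probability.

By ergodicity, the cuts of $\Pi_v$ are almost surely unbounded in both directions. This event is translation invariant, so it also holds for the Palm version $\Pi_v\cup\{0\}$. Consequently $\xi_R(0,\Pi_v\cup\{0\})$ is eventually constant in $R$. Denote its limit by $\xi^{(v)}$.

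We next transfer the existence of cuts to the sample. For candidate cuts within distance $R$ of $Y_i/\lambda$, the inequalities fall into three ranges.

- Those with $k\le R$ involve a bounded window, so the Poisson limit applies.
- Those with $k>\sqrt n$ hold automatically.
- A violation with $R<k\le\sqrt n$ requires at least $j^2$ points within distance $Cj$ of $Y_i/\lambda$, for some integer $j\in[R,\sqrt n]$. Since $\lambda\sqrt n\to0$, the expected number is at most $C_\epsilon j$. By the Chernoff bound, the total probability of such violations tends to zero as $R\to\infty$, uniformly for large $n$.

The expected number of subjects with $Y_i<-\epsilon r$ that lack the cuts required for (D.3), divided by $nr^{-\gamma}$, therefore vanishes as $n\to\infty$ and then $R\to\infty$. Letting $\epsilon\to0$ afterwards in (D.4) gives the second part of (D.1), with
$$c_2=\int_0^\infty Av^{-1-\gamma}\,E\xi^{(v)}\,dv.$$
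This constant is finite and positive by Theorem 1.

**Step 4: the criterion.** Put $v=c_2(\lambda/\lambda_n^\circ)^{-\gamma/(\gamma+1)}$ and $v_0=3(1+1/\gamma)$. By (D.1), at all relevant grid points,
$$\frac{\widehat K(\lambda)\log^2n}{n}=v+o_P(1),\qquad\mathrm{BIC}(\lambda)=a_n+v-v_0\log v+o_P(1),$$
where $a_n$ does not depend on $\lambda$.

The function $v-v_0\log v$ is strictly convex in $\log v$ and is minimized at $v_0$. The grid values of $\log v$ have spacing $h'=h\gamma/(\gamma+1)<h$. Hence w.h.p. the selected point satisfies $|\log(v/v_0)|\le h'$, which proves the theorem. ∎
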